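# How Many Samples Does a Stage Save? The Capped Trace Norm with Few Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAMUSA method of Han and Zhang (2016) learns a low-rank multi-task weight matrix by solving a sequence of convex programs, starting with trace norm minimization. Existing analyses of such schemes use conditions under which, without noise, the first program already succeeds. We ask how many samples the later programs save. We consider a growing number of noiseless Gaussian regression tasks, isotropic in a common $r$-dimensional subspace of $\mathbb R^d$, with $n$ samples each. For all $r+2\le n<d$, the number of programs needed for exact recovery is, up to absolute constants,

$$1+\sqrt{\frac{r(d-n)}{(d-r)(n-r-1)}}.$$

We also find the sharp constant near $n=r$. For large $L$, the threshold for $L$ programs is $n=r\big(1+(\varpi+o(1))/L^2\big)$, where $\varpi=2.622\ldots$ is the lemniscate constant. When $d/r$ exceeds an absolute constant, replacing the cap by a smooth concave spectral penalty cannot reduce the number of programs in this regime by more than a factor $1.62$. Finally, $r+1$ samples per task still suffice, but no bounded number of programs does.

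## Introduction

Multi-task learning (MTL) is most useful when tasks are plentiful and each has few samples. A standard way to share information is to assume that the weight matrix has low rank and to penalize its trace norm (Argyriou, Evgeniou, and Pontil 2008).

The trace norm shrinks large singular values along with small ones. Han and Zhang (2016) therefore proposed RAMUSA, which caps the penalty at a threshold. The objective is non-convex and is minimized through a sequence of convex programs. They observed that a few iterations are enough in practice, and gave an error bound that decreases along the iterations under a restricted eigenvalue assumption.

That assumption fails when tasks have fewer samples than features, because a matrix is invisible to the data if each column lies in the kernel of its task's design. Moreover, under such assumptions the later programs only improve an estimator that already works. It remains unclear whether they can repair a failure of the trace norm, and at what cost.

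In this paper, we determine the trade-off between samples per task and convex programs when there are many tasks. We show that the matrix iteration reduces to a recursion on functions of one variable, the squared tangent of a principal angle between the shared subspace and the span of a task's samples. Each program moves this function by distance exactly one in a certain Hilbert space. The number of programs is thus the length of a curve, which we bound in all dimensions and compute asymptotically. The distance between the curve's endpoints gives a lower bound for other penalties.

## The Model

There are $m$ tasks. Task $i$ has a design $X_i\in\mathbb R^{n\times d}$ and labels $\mathbf y_i=X_i\bar{\mathbf w}_i$, and $\bar W=[\bar{\mathbf w}_1,\dots,\bar{\mathbf w}_m]$ has rank $r$. Table 1 collects the notation.

RAMUSA minimizes the square loss plus $\lambda\sum_j\min(\sigma_j(W),\tau)$. Since the labels are noiseless, we study its constrained form, which corresponds to $\lambda\downarrow0$:

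$$\min_W\ \sum_j\min(\sigma_j(W),\tau)\quad\text{s.t.}\quad X_i\mathbf w_i=\mathbf y_i\ \ (1\le i\le m).\tag{1}$$

We call $W$ *feasible* if it satisfies these constraints.

Table 1: Notation.

| Notation | Description |
|---|---|
| $p,\ q$ | $n-r$ and $d-n$. |
| $\sigma_j(W)$ | The $j$-th largest singular value. |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Operator (or Euclidean), Frobenius and trace norms. |
| $\mathcal R$ | Matrices whose $i$-th column lies in the row space of $X_i$ for every $i$. |
| $\mathcal P$ | Orthogonal projection onto $\mathcal R$. Feasibility means $\mathcal P(W-\bar W)=0$. |
| w.h.p. | With probability tending to one as $m\to\infty$. |

## The Multi-Stage Algorithm

The capped trace norm is the trace norm minus a convex function. Linearizing the latter gives the convex program

$$\min_W\ \|W\|_*-\langle Q,W\rangle\quad\text{s.t. } W \text{ is feasible}.\tag{2}$$

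**Algorithm 1** Multi-stage algorithm for problem (1)

1. Set $Q^{(0)}=0$. For $l=1,2,\dots$, repeat steps 2 and 3.
2. Let $W^{(l)}$ be any solution of (2) with $Q=Q^{(l-1)}$.
3. Compute the SVD $W^{(l)}=\sum_j\sigma_j\mathbf u_j\mathbf v_j^T$ and set $Q^{(l)}=\sum_{\sigma_j\ge\tau}\mathbf u_j\mathbf v_j^T$.

We call each convex program a *stage*. Han and Zhang update the number of singular values above $\tau$ in an outer loop and the singular vectors in an inner loop. Our proofs show that w.h.p. this number equals $r$ after every stage. With warm starts, their nested loops therefore produce the same sequence of distinct programs.

For comparison, we also consider replacing step 3 by

$$Q^{(l)}=\sum_j\omega_l(\sigma_j)\,\mathbf u_j\mathbf v_j^T,\tag{3}$$

where each $\omega_l:[0,\infty)\to[0,1]$ is continuous and non-decreasing. A smooth concave non-decreasing penalty $\sum_j\varphi(\sigma_j)$ with $\varphi'(0)=1$ corresponds to $\omega_l=1-\varphi'$. This covers SCAD, MCP and logarithmic penalties, with parameters that may change between stages.

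## Theoretical Analysis

All proofs are in the supplementary material after the references.

### Setup

**Assumption 1** *The integers $1\le r<n<d$ are fixed and $m\to\infty$. The $X_i$ are independent with i.i.d. $\mathcal N(0,1)$ entries. The true weights are $\bar{\mathbf w}_i=m^{-1/2}U\mathbf a_i$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The $\mathbf a_i$ are i.i.d., independent of the designs, and satisfy $\mathbb E\,\mathbf a\mathbf a^T=I_r$ and $\mathbb E\|\mathbf a\|^4<\infty$. The threshold satisfies $r/d\le\tau\le n/d$.*

The factor $m^{-1/2}$ fixes the units, so that the nonzero singular values of $\bar W$ tend to one. The choice $\tau=n/d$ does not require knowing the rank. The condition $n>r$ is necessary, since otherwise almost every $r$-dimensional subspace fits all the data.

Let $\Pi$ be the projection onto the row space of one design, and put

$$\Theta=(U^T\Pi U)^{-1}-I_r .$$

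Let $t$ be a uniformly chosen eigenvalue of $\Theta$, let $\mu$ be its law, and let $\nu(dt)=\frac{r}{d-r}\,t\,\mu(dt)$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the two $L^2$ norms. The total mass of $\nu$ is

$$\gamma=\frac{r(d-n)}{(d-r)(n-r-1)},$$

which is infinite when $n=r+1$.

Starting from $f_0=0$, define

$$f_l=\arg\max\{\mathbb E f(t):\ \|f\|_\mu\le1,\ \|f-f_{l-1}\|_\nu\le1\}\tag{4}$$

as long as $\|1-f_{l-1}\|_\nu>1$. Let $K=K(d,n,r)$ be the first $l\ge1$ with $\|1-f_{l-1}\|_\nu\le1$.

### Bounds on the Number of Stages

**Theorem 1** *Let Assumption 1 hold with $n\ge r+2$. Then*

$$\sqrt\gamma\le K\le1+C\sqrt\gamma\tag{5}$$

*for an absolute constant $C$. W.h.p. every program in Algorithm 1 has a solution, and:*

1. *for $l<K$, $\|W^{(l)}-\bar W\|_F$ converges in probability to a positive constant;*
2. *$\|W^{(K)}-\bar W\|_F\to0$ in probability;*
3. *w.h.p., $W^{(l)}=\bar W$ for all $l\ge K+1$.*

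Exact recovery therefore occurs at stage $K$ or $K+1$. For large $d$, the first stage alone needs about $2r$ samples per task, while $L$ stages need $r+\Theta(r/L^2)$ for $L\le\sqrt r$. The next theorem gives the constant.

**Theorem 2** *If $n-r\to\infty$ and $n-r=o(\min(r,d-n))$, then*

$$K(d,n,r)\sim\sqrt{\frac{\varpi\,r}{n-r}},\qquad\varpi=\frac{\Gamma(1/4)^2}{\sqrt{8\pi}}=2.622\ldots$$

For example, let $d\ge2r$, $L\to\infty$, $L=o(\sqrt r)$ and $n=r+\lceil\vartheta r/L^2\rceil$, with the limit in $m$ taken first. Then $L$ stages recover $\bar W$ if $\vartheta>\varpi$ and fail if $\vartheta<\varpi$.

**Theorem 3** *Let Assumption 1 hold with $d\ge Cr$, for a suitable absolute constant $C$. Use the update (3), with any functions $\omega_l$ that do not depend on $m$. For every $l<\sqrt\gamma$, the error $\|W^{(l)}-\bar W\|_F$ converges in probability to a positive constant.*

So the cap is optimal in this family up to an absolute factor. In the regime of Theorem 2, the factor is asymptotically at most $\sqrt\varpi<1.62$.

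**Theorem 4** *Let Assumption 1 hold with $n=r+1$. W.h.p. Algorithm 1 reaches $\bar W$ after finitely many stages. The number of stages tends to infinity in probability as $m\to\infty$.*

## Related Work

Multi-stage convex relaxation was analyzed for sparse vectors by Zhang (2010) and for MTL by Gong, Ye, and Zhang (2012). Program (2) appears in truncated trace norm minimization (Hu et al. 2013). The closest analysis besides Han and Zhang (2016) is that of Bi, Pan, and Sun (2020), who study updates of the form (3). They assume a restricted eigenvalue condition under which the first stage is exact on noiseless data. For sparse vectors, Khajehnejad et al. (2010) show that one reweighting improves the $\ell_1$ threshold for certain signal distributions. We know of no earlier matching upper and lower bounds relating stages to samples in low-rank recovery.

For MTL with few samples per task, the trace norm bound of Boursier, Konobeev, and Flammarion (2022) does not vanish in the noiseless case. Guarantees for factorized methods require $n$ to grow with $\log m$ (Tripuraneni, Jin, and Jordan 2021; Thekumparampil et al. 2021) or with $d$ (Ding, Du, and Fang 2026). Moment methods estimate the subspace with bounded $n$, but not exactly (Tripuraneni, Jin, and Jordan 2021). Unlike ours, these results allow noise and give explicit requirements on $m$.

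Recursion (4) is an instance of the ball-proximal point method of Gruntkowska et al. (2025). Their general bound on the number of steps is the squared distance to the solution, which here is $\gamma$ rather than $\sqrt\gamma$. Our improvement is a path length estimate in the spirit of Gupta, Balakrishnan, and Ramdas (2021). We also use dual certificates (Candès and Recht 2009) and loop equations (Johansson 1998).

## Conclusion and Future Work

With many tasks, $L$ stages of the capped trace norm algorithm reduce the number of samples per task in excess of the rank to order $r/L^2$. When $d\ge Cr$, no update of the form (3) improves this order. The lower bound concerns this family of algorithms only.

Our results are limited to noiseless labels and isotropic tasks, and they do not quantify how large $m$ must be. Removing these restrictions, and finding the growth rate in Theorem 4, are left open.

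## Supplementary Material

Sections A–C analyze recursion (4), and their constants $C$ are absolute. Sections D and E connect the recursion to the algorithm.

### A. Principal Angles

Put $k=\min(r,q)$, $k'=\max(r,q)$ and $t_0=k'(k+p)/p^2$. The matrix $\Theta$ has $k$ nonzero eigenvalues. They are the squared cotangents of the principal angles between the range of $U$ and the kernel of the design, which have dimensions $r$ and $q$.

Represent the smaller of these subspaces by a Gaussian matrix and fix the larger. The eigenvalues then have the law of those of $A^{-1}A'$, where $A$ and $A'$ are independent $k\times k$ standard Wishart matrices with $k+p$ and $k'$ degrees of freedom. Their joint density (Muirhead 1982, Section 3.3) is proportional to

$$\prod_it_i^{(k'-k-1)/2}(1+t_i)^{-d/2}\prod_{i<j}|t_i-t_j|.\tag{6}$$

In particular, $\mu$ has unbounded support. Since $\mathbb EA^{-1}=I/(p-1)$, we have $\mathbb E\operatorname{tr}\Theta=rq/(p-1)$, which gives the formula for $\gamma$.

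**Lemma 1** *Let $p\ge2$.*

*(a) For fixed $d,n,r$, $\Pr(\|\Theta\|>x)=O(x^{-3/2})$.*

*(b) $\int(t/t_0)^{\pm1/4}\,d\nu\le C\gamma$.*

*(c) In the regime of Theorem 2, the law of $t/t_0$ under $\nu/\gamma$ converges weakly to $\nu_\infty(ds)=\frac1{2\pi}\sqrt{(4-s)/s}\,ds$ on $(0,4)$.*

*Proof.* An $a\times a$ standard Wishart matrix with $N\ge a$ degrees of freedom satisfies, with $b=N-a+1$,

$$\Pr\big(\lambda_{\min}^{-1}\ge x\,e^2N/b^2\big)\le x^{-b/2}.$$

For $a\ge2$ this follows from Proposition A.3 of Halko, Martinsson, and Tropp (2011). For $a=1$ it follows from the Chernoff bound. Since $\|A^{-1}A'\|\le\|A'\|/\lambda_{\min}(A)$, part (a) follows.

(b) Let $s\in\{3/4,5/4\}$. By interlacing, the $j$-th smallest eigenvalue of $A$ is at least the smallest eigenvalue of a principal submatrix of size $k-j+1$. For that submatrix $b=p+j\ge3$. Hence

$$\mathbb E\operatorname{tr}A^{-s}\le C\sum_{j\le k}\frac{(k+p)^s}{(p+j)^{2s}}\le C\min(k,p)\frac{(k+p)^s}{p^{2s}}.$$

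Also $\mathbb E\operatorname{tr}\Theta^s\le Ck'^s\,\mathbb E\operatorname{tr}A^{-s}$. For $s=3/4$ this is Jensen's inequality in $A'$. For $s=5/4$ it follows from the Araki–Lieb–Thirring inequality $\operatorname{tr}(A^{-1/2}A'A^{-1/2})^s\le\operatorname{tr}(A^{-s}A'^s)$ and $\mathbb E\|A'\|^s\le Ck'^s$. Thus

$$\mathbb E\operatorname{tr}\Theta^s\le C\min(k,p)\,t_0^s\le2C\,t_0^{s-1}kk'/p.$$

Dividing by $d-r$ proves (b).

(c) Fix $\zeta>0$ and put $\theta=\zeta t_0$, which eventually exceeds one. Let

$$y(t)=\frac t{t+\theta},\qquad y_i=y(t_i),\qquad F=\sum_iy_i,\qquad\Phi=F/p.$$

The function $\xi(t)=(1+t)y(t)$ has divided differences $1+(\theta^{-1}-1)(1-y_i)(1-y_j)$.

Let $\psi$ be smooth and bounded with bounded derivative. Multiply (6) by $\xi(t_i)\psi(\Phi)$, differentiate in $t_i$, integrate, and sum over $i$. The boundary terms vanish, and we obtain

$$\mathbb E[\psi(\Phi)H]=\frac2p\,\mathbb E\Big[\psi'(\Phi)\sum_i\xi(t_i)y'(t_i)\Big],$$

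where

$$H=F^2+(p-1)F+\sum_iy_i^2-\frac1\theta\Big[(k-F)(k'-1-F)+\sum_i(1-y_i)^2\Big].$$

The last bracket is at most $kk'$, so $\psi=1$ gives $\mathbb E\Phi^2\le1/\zeta$. Since $1\ll p\ll k$, it follows that $H/p^2-(\Phi^2+\Phi-1/\zeta)\to0$ in $L^1$. Moreover $0\le\sum_i\xi(t_i)y'(t_i)\le F$. Therefore

$$\mathbb E\big[\psi(\Phi)(\Phi^2+\Phi-1/\zeta)\big]\to0.$$

Let $\Phi_*$ be the positive root of the quadratic. Taking $\psi=\tanh(\cdot-\Phi_*)$ shows that $\Phi\to\Phi_*$ in $L^1$. Consequently,

$$\frac1\gamma\int\frac{d\nu}{t/t_0+\zeta}=\frac{(k+p)(p-1)}{kp}\,\mathbb E\Phi\ \longrightarrow\ \Phi_*=\int\frac{\nu_\infty(ds)}{s+\zeta}.$$

Convergence of these Stieltjes transforms for all $\zeta>0$ proves (c). ∎

### B. The Scalar Recursion

In this section $1<\gamma\le\infty$. If $\gamma\le1$, then $K=1$ and (5) is trivial.

**Lemma 2** *There are $\alpha_1>n/d$ and $0<\beta_1<r/d$ such that $f_1=1/(\alpha_1+\beta_1t)$ satisfies $\|f_1\|_\mu=\|f_1\|_\nu=1$. Moreover, $\alpha_1\ge\alpha_*$ for an absolute constant $\alpha_*>0$.*

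*Proof.* Let $x=1/(1+t)$. This is a random eigenvalue of $U^T\Pi U$, so $\mathbb Ex=n/d$. For $h=1/(1+\eta t)$, the equation $\|h\|_\mu=\|h\|_\nu$ is equivalent to

$$\mathbb E[h^2/x]\,/\,\mathbb Eh^2=d/r.\tag{7}$$

As $\eta\downarrow0$, the left side tends to $1+\gamma(d-r)/r>d/r$. At $\eta=1$ it equals $\mathbb Ex/\mathbb Ex^2\le d/n<d/r$. So (7) holds for some $\eta\in(0,1)$.

Put $\alpha_1=\|h\|_\mu$ and $\beta_1=\eta\alpha_1$. Then $\alpha_1\ge\mathbb Eh>\mathbb Ex=n/d$. Multiplying $(\alpha_1+\beta_1t)f_1=1$ by $rf_1$ and integrating gives

$$d\beta_1<r\alpha_1+(d-r)\beta_1=r\,\mathbb Ef_1\le r.$$

For the last claim we may assume $d\ge4n$. The entries of a uniformly random projection satisfy

$$\operatorname{Var}\Pi_{11}=\frac{2nq}{d^2(d+2)},\qquad\mathbb E\Pi_{12}^2=\frac{nq}{d(d-1)(d+2)}.$$

Hence $\operatorname{Var}x=\operatorname{Var}\Pi_{11}+(r-1)\mathbb E\Pi_{12}^2\ge rn/(2d^2)$, and so $\frac rd\mathbb Ex\le\frac23\mathbb Ex^2$.

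Let $w=(\eta h/x)^2=(1-(1-\eta)h)^2$, so that $1-2h\le w\le1$. By (7), $\mathbb E[x^2w]=\frac rd\mathbb E[xw]\le\frac23\mathbb Ex^2$. Thus

$$\tfrac13(n/d)^2\le\tfrac13\mathbb Ex^2\le2\,\mathbb E[x^2h]\le2\alpha_1(\mathbb Ex^4)^{1/2}.$$

Finally, a design $X$ satisfies $\mathbb E[X^TX\mid\Pi]=d\,\Pi$. Jensen's inequality gives $d^4\,\mathbb Ex^4\le\mathbb E\|XU\|^8\le Cn^4$, which completes the proof. ∎

Call a function $c$ *admissible* if $0\le c\le1/\alpha_1$, $\|c\|_\mu\le1$, and $tc(t)$ is bounded.

**Lemma 3** *Let $c$ be admissible with $\|1-c\|_\nu>1$. Then problem (4), with $c$ in place of $f_{l-1}$, has a unique solution $f$, which is admissible. With $g=f-c$, there are $\alpha\ge\alpha_1$ and $\beta>0$ such that*

$$\alpha f+\beta tg=1,\qquad\|f\|_\mu=\|g\|_\nu=1,\qquad\frac{d-r}r\,\beta\le\mathbb Eg\le1.\tag{8}$$

*Proof.* The feasible set is weakly compact in $L^2(\mu+\nu)$, and $(1-\epsilon)c$ is strictly feasible for small $\epsilon>0$. So a maximizer exists and satisfies $\alpha f+\beta tg=1$, with multipliers $\alpha,\beta\ge0$ and complementary slackness. If $\beta=0$, then $f=1$, which is infeasible. Hence $\beta>0$ and $\|g\|_\nu=1$.

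Suppose $\alpha<\alpha_1$, and let $y=1/(\alpha+\beta t)$. Then

$$0\le g=(1-\alpha c)y\le y\le(1+\beta tc)y=f,$$

so $\|y\|_\mu\le1\le\|y\|_\nu$. The first inequality forces $\beta>\beta_1$. Thus $y-f_1$ changes sign once, from positive to negative, at some $t_*>0$. This gives the contradiction

$$0>\mathbb E[(t-t_*)(y^2-f_1^2)]=\tfrac{d-r}r(\|y\|_\nu^2-1)-t_*(\|y\|_\mu^2-1)\ge0.$$

Hence $\alpha\ge\alpha_1$ and $\|f\|_\mu=1$. The Lagrangian is strictly concave, so $f$ is unique. It is a pointwise convex combination of $1/\alpha$ and $c$, and $tf\le1/\beta+tc$, so it is admissible.

For the last part of (8), multiply the first identity by $g$ and use $\mathbb E[fg]=1-\mathbb E[fc]\ge0$. ∎

For $c=0$, the function in Lemma 2 satisfies these optimality conditions, so it is indeed $f_1$.

For $1\le l<K$, let $\alpha_l,\beta_l$ be the multipliers of $f_l$. Put $s_0=0$ and

$$g_l=f_l-f_{l-1},\qquad s_l=\frac1{\alpha_l},\qquad h_l=\frac{\alpha_l}{\beta_l},\qquad\pi_{j,l}=\prod_{i=j}^l\frac t{t+h_i},$$

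with empty products equal to one. By (8),

$$s_l-f_l=\frac{tg_l}{h_l}=\frac t{t+h_l}(s_l-f_{l-1}).\tag{9}$$

Iterating this identity and summing by parts gives

$$f_l=\sum_{j\le l}(s_j-s_{j-1})(1-\pi_{j,l})=\sum_{j\le l}s_j(\pi_{j+1,l}-\pi_{j,l}).\tag{10}$$

**Lemma 4** *For $l<K$, the $\beta_l$ are non-increasing, and the $\alpha_l$ are increasing and at most one.*

*Proof.* If $l+1<K$, then $\mathbb E[f_lg_{l+1}]=-\frac12\|g_{l+1}\|_\mu^2<0$. Multiply $\alpha_lf_l+\beta_ltg_l=1$ by $g_{l+1}$ and apply Cauchy–Schwarz. This gives $\mathbb Eg_{l+1}\le\frac{d-r}r\beta_l$, so $\beta_{l+1}\le\beta_l$ by (8).

Suppose inductively that $s_1>\dots>s_l$. By (10),

$$\frac{s_l-f_l}{\pi_{1,l}}=s_1-\sum_{j=2}^l\frac{s_{j-1}-s_j}{\pi_{1,j-1}}.$$

This is non-decreasing in $t$ and tends to $s_l>0$. By (9), there is therefore $t_*\ge0$ with $(t-t_*)g_l(t)\ge0$ for all $t$. For every non-negative non-decreasing function $\chi$, it follows that

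$$\mathbb E[\chi f_lg_l]\ge\chi(t_*)\,\mathbb E[f_lg_l]\ge0.$$

With $\chi=t$ we get $\alpha_l=\mathbb Ef_l-\beta_l\mathbb E[tf_lg_l]\le1$. Next, (9) gives

$$g_{l+1}=\frac{h_{l+1}}{t+h_{l+1}}\Big(s_{l+1}-s_l+\frac{tg_l}{h_l}\Big).$$

If $s_{l+1}\ge s_l$, then $\chi=t/(t+h_{l+1})$ yields $\mathbb E[f_lg_{l+1}]\ge0$, a contradiction. ∎

### C. Counting the Stages

Let $p\ge2$. For a bounded function $\chi$, define

$$\Lambda(\chi)=\int_0^\infty\|\chi\,t^{-1}e^{-u/t}\|_\nu\,du,\qquad\phi(u)=\|t^{-1}e^{-u/t}\|_\nu.$$

Thus $\Lambda(1)=\int\phi$ is the length of the curve $u\mapsto e^{-u/t}$ in $L^2(\nu)$. Lemma 1(b) and $xe^{-x}\le\min(x,1/x)^{1/8}$ give

$$\phi(u)\le C\sqrt\gamma\;u^{-1}\min(u/t_0,\,t_0/u)^{1/8}.\tag{11}$$

Fix $j$ and let $S_l=\sum_{i=j}^lh_i\xi_i$, where the $\xi_i$ are independent standard exponential variables. Then $\pi_{j,l}=\mathbb E_\xi e^{-S_l/t}$. By Minkowski's inequality, for $j\le l'<K$,

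$$\sum_{l=j}^{l'}\|\chi(\pi_{j,l-1}-\pi_{j,l})\|_\nu\le\mathbb E_\xi\int_0^{S_{l'}}\|\chi\,t^{-1}e^{-u/t}\|_\nu\,du\le\Lambda(\chi).\tag{12}$$

**Proof of (5).** Each $g_l$ with $l<K$ has $\nu$-norm one. By (10)–(12) and Lemmas 2 and 4,

$$K-1=\sum_{l<K}\|g_l\|_\nu\le\Lambda(1)\sum_{j<K}|s_j-s_{j-1}|\le2s_1\Lambda(1)\le C\sqrt\gamma.$$

In particular, $K$ is finite. Conversely, $\sqrt\gamma=\|1\|_\nu\le\|f_{K-1}\|_\nu+1\le K$. ∎

**Proof of Theorem 2.** Here $\gamma\sim r/p\to\infty$. The substitution $s=4/(1+x)$ gives

$$\int s^{-2}e^{-2u/s}\,\nu_\infty(ds)=(32\pi)^{-1/2}u^{-3/2}e^{-u/2}.$$

By Lemma 1(c), (11) and dominated convergence,

$$\frac{\Lambda(1)}{\sqrt\gamma}\to(32\pi)^{-1/4}\int_0^\infty u^{-3/4}e^{-u/4}\,du=\sqrt\varpi.\tag{13}$$

*The initial stages.* Let $u_l=h_1+\dots+h_l$. Then

$$e^{-u_l/t}\le\pi_{1,l}\le\frac t{t+u_l}.$$

Since $\mathbb Et=q/(p-1)=o(t_0)$, we can choose $u_*$ with $\mathbb Et\ll u_*\ll t_0$. Put $\chi_*=1-e^{-u_*/t}\le(u_*/t)^{1/8}$. Lemma 1(b) gives $\|\chi_*\|_\nu=o(\sqrt\gamma)$. The integrand of $\Lambda(\chi_*)$ is at most $\min(\phi(u),\|\chi_*\|_\nu/u)$, so (11) also gives $\Lambda(\chi_*)=o(\sqrt\gamma)$.

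If $u_l<u_*$, then $f_l\le s_1\chi_*$ by (10). Since $\|f_{K-1}\|_\nu\ge\sqrt\gamma-1$, there is a first index $j<K$ with $u_j\ge u_*$. By (10) and Jensen's inequality,

$$1\ge\mathbb Ef_j\ge s_j\frac{u_*}{\mathbb Et+u_*},$$

so $s_j\to1$. Since $\phi$ is decreasing, (10), (12) and Jensen's inequality give

$$j-1\le2s_1\int_0^{u_*}\phi=o(\sqrt\gamma).$$

*Upper bound.* For $l\ge j$, iterating (9) from index $j$ gives

$$f_l=f_{j-1}+(s_j-f_{j-1})(1-\pi_{j,l})+\sum_{i=j+1}^l(s_i-s_{i-1})(1-\pi_{i,l}).$$

By (12), (13) and Lemma 4,

$$K-j\le s_j\Lambda(1)+s_1\Lambda(\chi_*)+(s_j-1)\Lambda(1)=(\sqrt\varpi+o(1))\sqrt\gamma.$$

*Lower bound.* Splitting the last sum in (10) at $j$ shows that, for all $l<K$,

$$0\le f_l-(1-\pi_{1,l})\le s_j-1+s_1\chi_*.$$

The right side has $\nu$-norm $o(\sqrt\gamma)$. Hence both $\|\pi_{1,K-1}\|_\nu$ and $\max_{l<K}\|\pi_{1,l-1}-\pi_{1,l}\|_\nu$ are $o(\sqrt\gamma)$. By Lemma 1(c), the first fact implies $u_{K-1}/t_0\to\infty$.

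Fix $u>0$ and let $l(u)$ be the first index with $u_l\ge ut_0$. For $l\le l(u)$,

$$\pi_{1,l-1}-\pi_{1,l}\ge e^{-ut_0/t}\frac{h_l}{t+h_l}.$$

The second fact therefore implies $\max_{l\le l(u)}h_l=o(t_0)$. Thus $\pi_{1,l(u)}(t_0s)\to e^{-u/s}$, uniformly for $s$ bounded away from zero.

For any $0<v_0<\dots<v_M$, we conclude that

$$\frac K{\sqrt\gamma}\ge\sum_{i=1}^M\frac{\|f_{l(v_i)}-f_{l(v_{i-1})}\|_\nu}{\sqrt\gamma}\ \longrightarrow\ \sum_{i=1}^M\|e^{-v_i/s}-e^{-v_{i-1}/s}\|_{\nu_\infty}.$$

The supremum of the right side is the length of the limiting curve, which is the integral $\sqrt\varpi$ in (13). ∎

### D. From the Recursion to the Algorithm

From now on, constants may depend on $d,n,r,\tau$ and the law of $\mathbf a$, but not on $m$. Distances and $O_P$ terms refer to the Frobenius norm.

Put $P=UU^T$ and $P^\perp=I-P$. If $\mathbf z$ is a vector-valued function of one task's pair $(X,\mathbf a)$, write $[\mathbf z]=m^{-1/2}(\mathbf z_1,\dots,\mathbf z_m)$. Thus $\bar W=[U\mathbf a]$. Its polar factor is $\bar Q=U\bar V^T$, where $\bar V^T=([\mathbf a][\mathbf a]^T)^{-1/2}[\mathbf a]$. We have $\bar Q=\bar W+O_P(m^{-1/2})$.

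**Lemma 5** *Let $m\ge d$. Let $W'=D'G$ be feasible, with $D'$ symmetric and $G\in\partial\|W'\|_*$. Suppose that, for some $\kappa>0$,*

$$\|\mathcal P(\Delta G)\|_F\ge\kappa\|\Delta G\|_F\quad\text{for all symmetric }\Delta\in\mathbb R^{d\times d}.\tag{14}$$

*If $\epsilon=\operatorname{dist}(G-Q,\mathcal R)\le\frac14(1+1/\kappa)^{-2}$, then (2) has a solution, and every solution satisfies*

$$\|W-W'\|_F\le4(1+1/\kappa)^2\|W'\|\,\epsilon.$$

*Proof.* Let $W$ be feasible with objective value at most that of $W'$. Then $E=W-W'$ is orthogonal to $\mathcal R$, and

$$\|W\|_*-\langle G,W\rangle\le\langle Q-G,E\rangle\le\epsilon\|E\|_F.\tag{15}$$

Write $W=DO$ with $D\succeq0$ and $OO^T=I_d$. Let $R=W-DG$. Since $\|G\|\le1$,

$$\|R\|_F^2\le\|D\|\,\|D^{1/2}(O-G)\|_F^2\le2\|W\|\big(\|W\|_*-\langle G,W\rangle\big).$$

Now $E=(D-D')G+R$ and $\mathcal PE=0$, so (14) gives $\|E\|_F\le(1+1/\kappa)\|R\|_F$. Together these imply

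$$\|E\|_F\le2(1+1/\kappa)^2\epsilon\,(\|W'\|+\|E\|_F).$$

This proves the bound. It also shows that the sublevel set is compact, so a solution exists. ∎

To construct $W'$, put $B=P^\perp\Pi U(I+\Theta)$. Direct calculation gives

$$B^TB=\Theta,\qquad U+B=\Pi U(I+\Theta),\qquad B-U\Theta=(\Pi-I)U(I+\Theta).\tag{16}$$

So the columns of $U+B$ lie in the row space of the design, and those of $B-U\Theta$ lie in its kernel.

For $f\in L^2(\mu)$ and $g\in L^2(\nu)$, define

$$M=Uf(\Theta)+Bg(\Theta),\qquad\mathbf z=M\mathbf a.$$

The law of $\Pi$ is invariant under the group $\mathcal G$ of orthogonal maps that preserve the range of $U$. Hence $\mathbb E\,\mathbf z\mathbf z^T=\mathbb EMM^T$ commutes with $\mathcal G$. Taking traces of its diagonal blocks gives

$$\mathbb E\,\mathbf z\mathbf z^T=\|f\|_\mu^2P+\|g\|_\nu^2P^\perp.\tag{17}$$

**Lemma 6** *Suppose that, modulo $\mu$-null sets, $f$ and $tg$ are linearly independent and $t(f+g)\not\equiv0$. If $G=[\mathbf z]+o_P(1)$ and $\|G\|\le1$, then (14) holds w.h.p. with a constant $\kappa>0$.*

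*Proof.* By the law of large numbers, it suffices to show that $\mathbb E\|\Pi\Delta M\|_F^2$ is positive definite as a quadratic form in symmetric $\Delta$.

Its null space is finite-dimensional and invariant under conjugation by $\mathcal G$. By (16), almost surely $(U+B)^T\Delta M=0$ for every $\Delta$ in this null space. Evaluate this identity on both sides at an eigenvector of $\Theta$, and use the invariance. For $\mu$-almost every $t$, and all unit vectors $\mathbf u\in\operatorname{range}U$ and $\mathbf u'\perp\operatorname{range}U$, we get

$$f\,\mathbf u^T\Delta\mathbf u+\sqrt t\,(f+g)\,\mathbf u^T\Delta\mathbf u'+tg\,\mathbf u'^T\Delta\mathbf u'=0.$$

Changing the sign of $\mathbf u'$ gives $\mathbf u^T\Delta\mathbf u'=0$. Linear independence then makes the other two coefficients vanish. Hence $\Delta=0$. ∎

**Lemma 7** *Let $c,f,g,\alpha,\beta$ be as in Lemma 3, and put $D_0=\alpha P+\beta P^\perp$. Suppose that*

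$$\operatorname{dist}\big(Q-[Uc(\Theta)\mathbf a],\mathcal R\big)=O_P(\delta_m),\qquad m^{-1/2}\le\delta_m\to0.$$

*Then w.h.p. (2) has a solution, and every solution has a polar decomposition $W=DO$ with*

$$D=D_0+O_P(\delta_m),\qquad O=[\mathbf z]+O_P(\delta_m).$$

*Moreover, $\|W-\bar W\|_F$ converges in probability to a positive constant.*

*Proof.* By (8),

$$D_0\mathbf z-U\mathbf a=\beta(B-U\Theta)g(\Theta)\mathbf a,\qquad\mathbf z-Uc(\Theta)\mathbf a=(U+B)g(\Theta)\mathbf a.$$

By (16), $W'=D_0[\mathbf z]$ is feasible and $\operatorname{dist}([\mathbf z]-Q,\mathcal R)=O_P(\delta_m)$.

The functions $f$ and $\sqrt t\,g$ are bounded, so (17) gives $[\mathbf z][\mathbf z]^T=I+O_P(m^{-1/2})$. The polar factor $G$ of $W'$ is therefore $[\mathbf z]+O_P(m^{-1/2})$.

We check the conditions of Lemma 6. If $f$ and $tg$ were dependent, (8) would force $f=1$, which is infeasible. If $t(f+g)\equiv0$, then $(\alpha-\beta t)f=1$, which fails for large $t$.

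Lemma 5 now gives $W=W'+O_P(\delta_m)$. Since $D_0\succ0$, the claims about the polar decomposition follow. Finally, $\|W-\bar W\|_F^2\to\mathbb E\|D_0\mathbf z-U\mathbf a\|^2\ge(d-r)\beta^2$. ∎

**Lemma 8** *Let $T_m=\max_{i\le m}(1+\|\Theta_i\|)^{1/2}$. W.h.p. every feasible $W$ satisfies*

$$\|P^\perp W\|_F\le C\|P^\perp W(I-\bar V\bar V^T)\|_F,\qquad\|W-\bar W\|_F\le T_m\|P^\perp W\|_F.\tag{18}$$

*On this event, $\bar W$ is the unique solution of (2) whenever $\|Q-\bar Q\|_F<1/(CT_m)$.*

*Proof.* Write $P^\perp W=H[\mathbf a]+W_\perp$, where $W_\perp=P^\perp W(I-\bar V\bar V^T)$ and $H=P^\perp H$.

Let $\Pi_i'$ project onto the intersection of the row space of $X_i$ with $(\operatorname{range}U)^\perp$. This intersection has dimension $p$, so $\mathbb E\Pi_i'=\frac p{d-r}P^\perp$. By feasibility, $\Pi_i'$ annihilates the $i$-th column of $P^\perp W$. Hence

$$\frac1m\sum_i\|\Pi_i'H\mathbf a_i\|^2\le\|W_\perp\|_F^2.$$

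By the law of large numbers, w.h.p. the left side is at least $\frac p{2(d-r)}\|H\|_F^2$ for all such $H$. This proves the first bound.

The $i$-th column $\mathbf e_i$ of $W-\bar W$ satisfies $(U+B_i)^T\mathbf e_i=0$. So $\|U^T\mathbf e_i\|\le\|\Theta_i\|^{1/2}\|P^\perp\mathbf e_i\|$, which proves the second bound.

Finally, if $W$ has objective value at most that of $\bar W$, then as in (15),

$$\|W_\perp\|_F\le\|W\|_*-\langle\bar Q,W\rangle\le\|Q-\bar Q\|_F\,\|W-\bar W\|_F.$$

Together with (18), this forces $W=\bar W$. ∎

### E. Proofs of Theorems 1, 3 and 4

**Proof of Theorem 1.** Bound (5) was proved in Section C.

*Stages $l<K$.* Lemmas 2 and 4 give $\beta_l<r/d\le\tau\le n/d<\alpha_l$. In Lemma 7, the spectral projection of $D$ above $\tau$ is therefore $P+O_P(\delta_m)$, and step 3 multiplies $O$ by this projection. By induction,

$$Q^{(l)}=[Uf_l(\Theta)\mathbf a]+O_P(m^{-1/2}),\tag{19}$$

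and part 1 follows.

*Stage $K$.* Take $f=1$ and $g=1-f_{K-1}$. Then $\|g\|_\nu\le1$, the function $g$ is bounded, and $g(t)\to1$ as $t\to\infty$. The conditions on $f,g$ in Lemma 6 therefore hold. Truncate the component of $\mathbf z$ orthogonal to $U$:

$$\mathbf b=Bg(\Theta)\mathbf a\cdot\mathbb I(\|\Theta\|\le\sqrt m).$$

By (17), $\mathbb E\,\mathbf b\mathbf b^T\preceq I$. By Lemma 1(a), $\mathbb E\|\mathbf b\|^4=O(m^{1/4})$. Hence $\|[\mathbf b]\|\le1+O_P(m^{-3/8})$.

By symmetry $\mathbb E\,\mathbf b\mathbf a^T=0$, and $\mathbb E\|\mathbf b\|^2\|\mathbf a\|^2=O(1)$. Hence $[\mathbf b]\bar V=O_P(m^{-1/2})$. It follows that

$$G=\bar Q+\frac{[\mathbf b](I-\bar V\bar V^T)}{\max(1,\|[\mathbf b]\|)}\in\partial\|\bar W\|_*$$

satisfies $G=[U\mathbf a+\mathbf b]+O_P(m^{-3/8})=[\mathbf z]+o_P(1)$. Also $\bar W=(\bar W\bar W^T)^{1/2}G$.

By (16), the vector $U\mathbf a+\mathbf b-Uf_{K-1}(\Theta)\mathbf a$ lies in the row space of the design unless $\|\Theta\|>\sqrt m$. That event has probability $O(m^{-3/4})$, and on it the vector has norm $O(\|\mathbf a\|)$. With (19), this gives

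$$\operatorname{dist}(G-Q^{(K-1)},\mathcal R)=O_P(m^{-3/8}).$$

Lemmas 5 and 6 yield $W^{(K)}=\bar W+O_P(m^{-3/8})$, which proves part 2.

*Later stages.* Since $0<\tau<1$, step 3 is Lipschitz near $\bar W$. Thus $Q^{(K)}=\bar Q+O_P(m^{-3/8})$. Lemma 1(a) gives $T_m=O_P(m^{1/3})$. Since $3/8>1/3$, Lemma 8 shows that $W^{(K+1)}=\bar W$ w.h.p. Then $Q^{(K+1)}=\bar Q$, and the same lemma applies at every later stage. ∎

**Proof of Theorem 3.** We may assume $\gamma>1$. Choose $C$ so that $r/(d-r)\le\alpha_*$. Then $\beta\le\alpha$ in every application of Lemma 3.

We show by induction, for $l<\sqrt\gamma$, that

$$\operatorname{dist}\big(Q^{(l)}-[Uc_l(\Theta)\mathbf a],\mathcal R\big)=o_P(1)$$

for an admissible $c_l$ with $\|c_l\|_\nu\le l$. Start with $c_0=0$.

If $1\le l<\sqrt\gamma$, then $\|1-c_{l-1}\|_\nu\ge\sqrt\gamma-(l-1)>1$. Lemma 7 shows that the error at stage $l$ has a positive limit. By continuity of $\omega_l$, it also gives

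$$Q^{(l)}=\big[\omega_l(\alpha)Uf(\Theta)\mathbf a+\omega_l(\beta)Bg(\Theta)\mathbf a\big]+o_P(1).$$

By (16), we may replace $B$ by $-U$ modulo $\mathcal R$. So we can take

$$c_l=\big(\omega_l(\alpha)-\omega_l(\beta)\big)f+\omega_l(\beta)\,c_{l-1}.$$

The coefficients are non-negative and sum to at most one, and $\|f\|_\nu\le\|c_{l-1}\|_\nu+1$. Hence $c_l$ is admissible and $\|c_l\|_\nu\le l$. ∎

**Proof of Theorem 4.** Now $\gamma=\infty$, while $\|f_l\|_\nu\le l$, so $K=\infty$. Thus (19) holds for every fixed $l$, and the error at that stage has a positive limit. This proves the second claim.

By Lemmas 2 and 4, $h_l>1$ and $s_l\ge1$. So (10) gives $f_l\ge1-\pi_{1,l}\to1$. Since $\|f_l\|_\mu=1$, it follows that $\|f_l-1\|_\mu\to0$.

Define $\Psi(Q)=\langle\bar Q-Q,\bar W\rangle$. W.h.p. the nonzero singular values of $\bar W$ lie in $[1/2,2]$. Every partial isometry $Q$ of rank $r$ then satisfies

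$$\tfrac14\|Q-\bar Q\|_F^2\le\Psi(Q)\le\|Q-\bar Q\|_F^2.$$

Fix a small $\epsilon>0$. By (19), there is a fixed $l_0$ such that w.h.p. $Q^{(l_0)}$ has rank $r$ and $\Psi(Q^{(l_0)})\le\epsilon^2$.

Condition (14) holds w.h.p. for $G=\bar Q$, because $\mathbb E\|\Pi H\mathbf a\|^2=\frac nd\|H\|_F^2$ for all $H\in\mathbb R^{d\times r}$. We work on the intersection of these events with that of Lemma 8. The rest of the argument is deterministic, and its constants do not depend on $\epsilon$ or the stage.

Let $Q$ be a partial isometry of rank $r$ with $\Psi(Q)\le\epsilon^2$. By Lemma 5, the next iterate $W$ exists and $\|W-\bar W\|_F\le C\epsilon$. Its update $Q_+=U_+V_+^T$ therefore has rank $r$, and $\|V_+V_+^T-\bar V\bar V^T\|_F\le C\epsilon$.

Let $\rho=\sum_{j>r}\sigma_j(W)$. Substituting $W=WV_+V_+^T+W(I-V_+V_+^T)$ into (18) gives

$$\|P^\perp W\|_F\le C\epsilon\|P^\perp W\|_F+C\rho.$$

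For small $\epsilon$, we conclude that

$$\|P^\perp W\|_F\le C\rho,\qquad\|(I-U_+U_+^T)U\|_F=\|P^\perp U_+\|_F\le C\rho.\tag{20}$$

By optimality, there is a subgradient $Q_++N\in\partial\|W\|_*$ with $Q_++N-Q\in\mathcal R$. Here $\|N\|\le1$, $U_+^TN=0$, $NV_+=0$ and $\langle N,W\rangle=\rho$. By (20), for small $\epsilon$,

$$\langle N,\bar W\rangle\le\|(I-U_+U_+^T)U\|_F\,\|\bar W(I-V_+V_+^T)\|_F\le C\epsilon\rho\le\rho/2.$$

Since $W-\bar W$ is orthogonal to $\mathcal R$, and $\langle Q_+,W\rangle\ge\langle Q,W\rangle$ by von Neumann's trace inequality,

$$\Psi(Q)-\Psi(Q_+)=\langle Q_+-Q,W\rangle+\rho-\langle N,\bar W\rangle\ge\rho/2.$$

The argument therefore repeats at every stage after $l_0$, and the values $\rho_l$ are summable. By (18) and (20), $\|W^{(l)}-\bar W\|_F\le CT_m\rho_l\to0$ as $l\to\infty$ with $m$ fixed. Hence $Q^{(l)}\to\bar Q$, and Lemma 8 gives exact recovery at a finite stage. ∎
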